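# The Sample Size of Uniformly Consistent Estimators of non-Gaussian Causal Effects Under the *k*-Triangle-Faithfulness Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Spirtes (2021) extended the $k$-Triangle-Faithfulness Assumption to smooth nonparametric models on a fixed set of variables, and gave an estimator of causal effects that may answer "Unknown". We determine how far the number $d$ of variables can grow. Suppose that an estimator must be reliable on their whole model class, but has to answer only at one bounded-degree, strongly faithful model, whose pattern has a sink with all its edges oriented. We show that $\alpha!\,e^{O(\alpha)}$ observations are necessary and sufficient, where $\alpha$ is the independence number of that model's graph. Uniform consistency therefore has a sharp threshold at $\alpha=\log n/\log\log n$. If the faithfulness inequality is imposed on all edges, and not only on those in triangles, polynomially many observations suffice. We also construct models in which no edge of a fixed three-variable collider can be reliably reported from $n$ observations, once $C\log n$ unrelated variables are measured alongside it.

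## 1 Introduction

Faithfulness alone does not give uniformly consistent causal inference (Robins et al., 2003). For sparse linear Gaussian models, Strong Faithfulness does, even when the number of variables grows like a power of the sample size (Kalisch and Bühlmann, 2007). Spirtes and Zhang (2014) replaced Strong Faithfulness by $k$-Triangle-Faithfulness, which permits weak edges, and asked whether the number of variables can still grow. Wang and Spirtes (2021) carried the assumption over to smooth nonparametric models, again on a fixed set of variables.

We show that in their setting the number of variables can grow only like $\log n/\log\log n$, and we find the exact constant (Theorem 3.8). The governing quantity is the independence number of the graph. The reason is that two adjacent parents of $Y$ form a triangle with $Y$, so an undetected group of parents must be an independent set. We also prove an exponential lower bound for reporting a single edge (Theorem 3.2). For densities with a Lipschitz logarithm this order is attained, so that structure has exponential cost while effects have factorial cost (Theorem 3.10).

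The closest lower bounds we know are of two kinds. Zhao (2026) bounds the length of confidence intervals under $k$-Triangle-Faithfulness, for linear Gaussian models of fixed dimension. Bhattacharyya et al. (2022) and Arora et al. (2023) show that about $2^{d/2}$ observations are needed to test whether a law on $\{0,1\}^d$ is a sparse Bayesian network. Their alternatives obey no faithfulness assumption, and their bound does not concern a particular edge or effect. Borrowed techniques are credited where they are used. Our proofs do not rely on the theorems of Wang and Spirtes.

## 2 The Basic Assumptions

### 2.1 DAGs, patterns and the Markov condition

Let $\mathbf V$ be a causally sufficient set of $d\ge2$ variables with values in $[0,1]$. A *model* $M=\langle P,G\rangle$ consists of a DAG $G$ and a law $P$, with density $p$, that is Markov to $G$. Write $p_{Y|\mathbf a}$ and $F_Y(t|\mathbf a)$ for the density and distribution function of $Y$ given $\mathbf A=\mathbf a$. The *mechanism* $F_Y(t|pa(Y))$ is the distribution of $Y$ when its parents are set by intervention.

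Two DAGs are Markov equivalent exactly when they share adjacencies and unshielded colliders (Verma and Pearl, 1990). The *pattern* orients the edges on which all equivalent DAGs agree. Call $Y$ **settled** if the pattern orients all its edges. These are the vertices whose mechanisms Wang and Spirtes estimate.

Let $\alpha(G)$ be the largest size of an *independent set*, that is, a set of pairwise non-adjacent vertices. Let $\alpha_Y$ be the largest size of an independent set of non-descendants of $Y$, with $Y$ excluded. A sink has $\alpha_Y\ge\alpha(G)-1$. If all degrees are at most $\Delta$, then $d/(\Delta+1)\le\alpha(G)\le d$.

A settled $Y$ has the same descendants in all equivalent DAGs. Indeed, a shortest directed path from $Y$ begins with an oriented edge and continues through unshielded non-colliders, so it is directed in each of them.

### 2.2 Smoothness, edge strength and *k*-Triangle-Faithfulness

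Lipschitz constants always refer to the $\ell_1$ norm. For every $Y$ and every $\mathbf A\subset\mathbf V\setminus\{Y\}$ we assume the following.

**TV Smoothness($L$):** $\|p_{Y|\mathbf a}-p_{Y|\mathbf a'}\|_1\le L\|\mathbf a-\mathbf a'\|_1$.

**NZ($T$):** $p_{Y|\mathbf a}\ge T$.

For a set $\mathbf B$ disjoint from $\mathbf A$, the chain rule gives
$$\|p_{\mathbf B|\mathbf a}-p_{\mathbf B|\mathbf a'}\|_1\le|\mathbf B|\,L\|\mathbf a-\mathbf a'\|_1.\tag{1}$$
We always use these continuous versions, so identities between conditional laws hold at every conditioning value. Define
$$D(X,Y|\mathbf U)=\max_{\mathbf u,x,x'}\|p_{Y|x,\mathbf u}-p_{Y|x',\mathbf u}\|_1,\qquad \epsilon_{X,Y|\mathbf U}=\|p_{X,Y,\mathbf U}-p_{X|\mathbf U}\,p_{Y|\mathbf U}\,p_{\mathbf U}\|_1 .$$
Then $\epsilon_{X,Y|\mathbf U}\le D(X,Y|\mathbf U)$. The *strength* of an edge is $e(X\to Y)=D(X,Y|Pa(Y)\setminus\{X\})$.

**$k$-Triangle-Faithfulness Assumption:** Let $X\to Y$ form a triangle with $Z$. Then
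$$D(X,Y|\mathbf U)\ge k\,e(X\to Y)\tag{2}$$
for all $\mathbf U\subset\mathbf V\setminus\{X,Y\}$ that contain $Z$ if $Z$ is a collider on $\langle X,Z,Y\rangle$, and for all that omit $Z$ if it is not.

Let $\Phi=\Phi(k,L,T)$ be the class of models satisfying these three assumptions.

The arXiv text of Wang and Spirtes has minima over $\mathbf u,x,x'$ on the left of (2). Read literally, this is zero, since $x=x'$ is allowed. We use maxima, which give the largest class, so our upper bounds cover stronger readings too. When the graph at which an answer is required has no triangles, our lower bounds use only triangle-free graphs. They then hold under every reading and for every $k$.

### 2.3 Estimators that may answer "Unknown"

From $n$ i.i.d. observations, an estimator returns a partially oriented graph. For each $Y$ it also returns either "Unknown" or a function $\hat F_Y(t|\mathbf v)$. It **errs** if it reports an adjacency, a marked non-collider or an orientation that is not in $G$, or if some reported mechanism has
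$$\sup_{t,\mathbf v}|\hat F_Y(t|\mathbf v)-F_Y(t|pa(Y))|>\delta .\tag{3}$$
Here $pa(Y)$ is the restriction of $\mathbf v$ to the true parents. A missing edge is not an error. The estimator is **$(\delta,\beta)$-reliable** if it errs with probability at most $\beta$ at every model in $\Phi$. A sequence of estimators is *uniformly consistent* if, for every $\delta>0$, this holds with $\beta\to0$.

Wang and Spirtes use densities in (3). We use distribution functions because TV Smoothness puts no regularity on the density of an isolated variable. A bound on their distance implies the same bound on ours, so our lower bounds apply to both.

The estimator that never answers is reliable, so we must say where answers are required. Fix $\Delta\ge2$, $0<\lambda<1$, $k_0>k$, $0<L_0<L$ and $T<T_0<1$. A model is **regular** if it belongs to $\Phi(k_0,L_0,T_0)$, its degrees are at most $\Delta$, and $\epsilon_{X,Y|\mathbf U}\ge\lambda$ in each of these cases:

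- $X$ and $Y$ are adjacent;
- $\langle X,Z,Y\rangle$ is an unshielded collider and $Z\in\mathbf U$;
- $\langle X,Z,Y\rangle$ is an unshielded non-collider and $Z\notin\mathbf U$.

This is a nonparametric form of restricted strong faithfulness (Uhler et al., 2013). For example, take a faithful model with a positive Lipschitz density. Any number of independent copies of it form a regular model, with constants that do not depend on the number of copies.

For regular $M_0=\langle P_0,G_0\rangle$, let $n^*(M_0,\delta)$ be the least $n\ge1$ for which some $(\delta,1/10)$-reliable estimator returns the pattern of $G_0$ and a mechanism for every settled vertex, with probability at least $1/2$ under $P_0$. The estimator may be tailored to $M_0$.

Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $k,L,T,k_0,L_0,T_0,\Delta,\lambda$. A subscript or superscript $0$ marks a quantity of $M_0$.

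## 3 High-Dimensional Nonparametric Case

We will prove that for every regular model with a settled sink,
$$\log n^*(M_0,\delta)=\alpha\log(\alpha/\delta)+O\big(\alpha+\log(1/\delta)\big),\qquad\alpha=\alpha(G_0).$$
We begin with a lemma that keeps our constructions inside $\Phi$, however large $d$ is.

**Lemma 3.1.** *There is a constant $\theta\in(0,1/3]$ with the following property. Let $M_0$ be regular. Let $M=\langle P,G\rangle$ be a model in which $G$ contains $G_0$ and has no new triangles. If $p=p_0R$, where $|R-1|\le\theta$ and $R$ is $\theta$-Lipschitz, then $M\in\Phi$.*

*Proof.* Put $R_{\mathbf A}(\mathbf a)=E_0[R\mid\mathbf A=\mathbf a]$. Change one coordinate $X\in\mathbf A$ from $x$ to $x'$. The Markov blanket $\mathbf B$ of $X$ in $G_0$ has at most $\Delta^2$ members. Under $P_0$, the variables outside $\mathbf A\cup\mathbf B$ are independent of $X$ given $(\mathbf A\cup\mathbf B)\setminus\{X\}$. By (1), the conditional law of $\mathbf V\setminus\mathbf A$ therefore moves by at most $\Delta^2L_0|x-x'|$ in $L_1$. So $R_{\mathbf A}$ is $\theta'$-Lipschitz, with $\theta'=\theta(1+\Delta^2L_0)$.

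We have $p_{Y|\mathbf a}=w\,p^0_{Y|\mathbf a}$, where $w=R_{\mathbf A\cup\{Y\}}/R_{\mathbf A}$. The ratio $w$ is within $3\theta$ of $1$ and is $5\theta'$-Lipschitz in $\mathbf a$. Hence $P$ is TV smooth with constant $(1+3\theta)L_0+5\theta'$ and satisfies NZ$((1-3\theta)T_0)$. For small $\theta$ these constants are at most $L$ and at least $T$.

The same formula gives $|D-D_0|\le6\theta$ for all arguments. Let $X\to Y$ lie in a triangle. It is an edge of $G_0$, with strength $e_0\ge\lambda$. Any new parents of $Y$ are non-descendants of $Y$ in $G_0$, so $e\le e_0+6\theta$. For each set $\mathbf U$ in (2),
$$D(X,Y|\mathbf U)\ge k_0e_0-6\theta\ge k(e_0+6\theta)\ge ke,$$
provided that $6\theta(1+k)\le(k_0-k)\lambda$. ∎

### 3.1 Sample size in the inference of structure

We first show that an independent set of observed variables can imitate a hidden common cause. Shah and Peters (2020) hide information in the fine digits of a conditioning variable, which smoothness forbids. We hide it in a random Lipschitz function of many variables. The function is a transformed max-stable process (de Haan, 1984; Smith, 1990).

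**Theorem 3.2.** *Let $\langle P',G'\rangle$ be regular, with $\alpha(G')=\alpha$. Let $Q$ be a law on further variables $X_1,\dots,X_\ell$, with density*
$$q(\mathbf x)=\int_0^1R(\mathbf x,\xi)\,d\xi,\qquad R(\mathbf x,\xi)=\prod_iq_i(x_i|\xi).$$
*Suppose that each $q_i(\cdot|\xi)$ is a density, that $|R-1|\le\theta$, and that $R$ is $\theta$-Lipschitz. Then under $P'\times Q$, a $(\delta,\beta)$-reliable estimator reports an adjacency between two of the $X_i$ with probability at most*
$$\beta+3\alpha n^2e^{-T\alpha/300}.$$

*Proof.* Let $\mathbf S$ be an independent set of size $\alpha$ in $G'$. Let $\Pi$ be a unit-rate Poisson process on $\mathbb R^\alpha\times(0,\infty)$. Put
$$\mu_{\mathbf s}(\mathbf z)=2^{-\alpha}e^{-\|\mathbf z-\mathbf s\|_1},\qquad \xi_\Pi(\mathbf s)=\exp\Big(-\inf_{(\mathbf z,t)\in\Pi}\frac{t}{\mu_{\mathbf s}(\mathbf z)}\Big).$$
The region $\{t\le r\mu_{\mathbf s}(\mathbf z)\}$ has volume $r$. So the infimum is standard exponential, and $\xi_\Pi(\mathbf s)$ is uniform on $(0,1)$. The logarithm of the infimum is almost surely $1$-Lipschitz in $\mathbf s$. Since $r\mapsto\exp(-e^r)$ is $1$-Lipschitz, so is $\xi_\Pi$.

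Let $M_\Pi$ have density $p'(\mathbf v')R(\mathbf x,\xi_\Pi(\mathbf s))$. Its graph is $G'$ with an edge added from every member of $\mathbf S$ to every $X_i$. No triangle is created. Apply Lemma 3.1 to the regular model obtained by adding $\ell$ isolated uniform variables to $\langle P',G'\rangle$. It shows that $M_\Pi\in\Phi$ almost surely.

In $M_\Pi$ the $X_i$ are pairwise non-adjacent. It therefore suffices to couple a sample from $M_\Pi$, with $\Pi$ random, to a sample from $P'\times Q$, so that they differ with probability at most $3\alpha n^2e^{-T\alpha/300}$.

Use the same $n$ draws from $P'$ in both samples, and condition on them. Let $\mathbf s_1,\dots,\mathbf s_n$ be the values of $\mathbf S$, and put
$$A_j=\{(\mathbf z,t):t\le\alpha\mu_{\mathbf s_j}(\mathbf z)\},\qquad B_j=A_j\setminus\bigcup_{i\ne j}A_i .$$
Let $\Pi_j$ equal $\Pi$ on $B_j$, and a fresh independent Poisson process elsewhere. The $B_j$ are disjoint, so the variables $\xi_j=\xi_{\Pi_j}(\mathbf s_j)$ are independent and uniform. Drawing $\mathbf x_j$ from $R(\cdot,\xi_j)$ thus gives a sample from $P'\times Q$.

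We have $\xi_j=\xi_\Pi(\mathbf s_j)$ whenever $\Pi$ has a point in $A_j$ and neither $\Pi$ nor $\Pi_j$ has a point in $A_j\setminus B_j$. So the coupling fails with conditional probability at most
$$ne^{-\alpha}+2\alpha\sum_{i\ne j}\int\min(\mu_{\mathbf s_i},\mu_{\mathbf s_j}).\tag{4}$$
Moreover,
$$\int\min(\mu_{\mathbf s},\mu_{\mathbf s'})\le\int\sqrt{\mu_{\mathbf s}\mu_{\mathbf s'}}=\prod_{l=1}^\alpha\psi(|s_l-s'_l|),\qquad\psi(r)=(1+r/2)e^{-r/2}.$$
The function $\psi$ decreases from $1$, and $\psi(1/4)<1-1/150$. By NZ($T$), given $\mathbf s'$ and the earlier coordinates of $\mathbf s$, the event $|s_l-s'_l|\ge1/4$ has probability at least $T/2$. The product therefore has expectation at most $(1-T/300)^\alpha$. Taking expectations in (4) finishes the proof. ∎

**Example.** Let $\varphi(x)=2x-1$, and let $\sigma>0$ be a small constant. Take $q_i=1+\sigma u_i(\xi)\varphi(x_i)$, with $u_1=\cos2\pi\xi$, $u_2=\sin2\pi\xi$ and $u_3=u_1+u_2$. Then
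$$q(\mathbf x)=1+\tfrac12\sigma^2\varphi(x_3)\big(\varphi(x_1)+\varphi(x_2)\big).$$
This density is faithful to $X_1\to X_3\leftarrow X_2$. The model $P'\times Q$ is regular once $\lambda$ is lowered to another constant. Yet reporting either edge with probability $1/2$, at $\beta=1/10$, requires $e^{cd}$ observations for large $d$.

The same bound applies to certifying that $X_1$ changes the mean of $X_3$, since $X_1$ has no children in any $M_\Pi$. It does not depend on the supremum in (3).

We now turn to the upper bound. The next lemma shows that conditioning sets of size $\alpha+\Delta$ certify the whole pattern, although the true graph may be dense. Write
$$\rho_m(P,P_0)=\max_{Y,\,|\mathbf A|\le m}\ \sup_{t,\mathbf a}|F_Y(t|\mathbf a)-F^0_Y(t|\mathbf a)|.$$

**Lemma 3.3.** *Let $M_0$ be regular with $\alpha(G_0)\le\alpha$, and let $\gamma>0$. Suppose that $M\in\Phi$ satisfies:*

*(a) $D(X,Y|\mathbf U)\le k\gamma/d$ whenever $|\mathbf U|\le\Delta$ and $\epsilon^0_{X,Y|\mathbf U}=0$;*

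*(b) $D(X,Y|\mathbf U)>\gamma$ whenever $|\mathbf U|\le\alpha+\Delta$ and $\epsilon^0_{X,Y|\mathbf U}\ge\lambda$.*

*Then $G$ contains a DAG Markov equivalent to $G_0$. Moreover, for each settled vertex $Y$ of $G_0$, with $\alpha_Y$ computed in $G_0$,*
$$\sup_{t,\mathbf v}|F^0_Y(t|pa_0(Y))-F_Y(t|pa(Y))|\le\gamma/2+\rho_{\alpha_Y+\Delta}(P,P_0).\tag{5}$$

*Proof.* Fix topological orders of $G$ and $G_0$. For $X,Y$ non-adjacent in $G_0$, let $\mathbf U_{XY}$ be the $G_0$-parent set of whichever comes later in $G_0$. Condition (a) applies to this set. If $\langle X,Z,Y\rangle$ is unshielded in $G_0$, then $Z\in\mathbf U_{XY}$ exactly when $Z$ is a non-collider there.

Call an edge of $G$ *heavy* if its strength exceeds $\gamma/d$. Let $H(Y)$ be the set of heavy parents of $Y$. Two laws $p_{Y|pa(Y)}$ whose arguments agree on $H(Y)$ are within $\gamma$ in $L_1$, as one sees by changing the other parents one at a time. By the Markov condition, the law of $Y$ given $H(Y)$ and any further $G$-predecessors is an average of such laws. Hence
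$$\|p_{Y|h(Y)}-p_{Y|pa(Y)}\|_1\le\gamma,\qquad D(X,Y|H(Y))\le\gamma\tag{6}$$
for every $G$-predecessor $X\notin H(Y)$ of $Y$. Let $I(Y)$ consist of the members of $H(Y)$ that are not adjacent to $Y$ in $G_0$.

*Step 1: $I(Y)$ is independent in $G$.* Suppose that $W,W'\in I(Y)$ are adjacent in $G$. As $G_0$ is acyclic, we can name them so that $W'\notin Pa_0(W)$. Also $W'\notin Pa_0(Y)$, so $W'\notin\mathbf U_{WY}$. In $G$ the three vertices form a triangle, and $W'$ is a non-collider on $\langle W,W',Y\rangle$. By (2) and (a),
$$k\,e(W\to Y)\le D(W,Y|\mathbf U_{WY})\le k\gamma/d .$$
This contradicts the heaviness of $W\to Y$.

*Step 2: every adjacency of $G_0$ is a heavy edge of $G$, and $|H(Y)|\le\alpha+\Delta$ for all $Y$.* We use induction along the order of $G$. Assume the first claim for pairs of predecessors of $Y$. Then Step 1 shows that $I(Y)$ is independent in $G_0$ as well, so $|H(Y)|\le\alpha+\Delta$. If a predecessor $X\notin H(Y)$ were adjacent to $Y$ in $G_0$, then (b) would contradict (6). This extends the claim to $Y$.

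*Step 3: each unshielded triple $\langle X,Z,Y\rangle$ of $G_0$ has the same collider status in $G$.* This step is a quantitative form of an argument of Zhang and Spirtes (2008). Let $X$ precede $Y$ in $G$, and suppose that the status differs. Then $Z\in\mathbf U_{XY}$ exactly when $Z$ is a collider in $G$. If $X\to Y$ is in $G$, then (2) applies with $\mathbf U_{XY}$, and (a) shows that this edge is not heavy. In either case $X\notin H(Y)$.

If $Z$ is a non-collider in $G$, then $Z\to Y$, since otherwise $Y\to Z\to X$. So by Step 2, $Z\in H(Y)$ exactly when $Z$ is a non-collider in $G$, that is, a collider in $G_0$. Regularity gives $\epsilon^0_{X,Y|H(Y)}\ge\lambda$. Again (b) contradicts (6).

By Steps 2 and 3, the subgraph of $G$ on the adjacencies of $G_0$ is Markov equivalent to $G_0$. A settled $Y$ has the same parents and descendants in this subgraph as in $G_0$. So $H(Y)$ contains $Pa_0(Y)$ and consists of $G_0$-non-descendants of $Y$. It follows that $|H(Y)|\le\alpha_Y+\Delta$ and $F^0_Y(t|h(Y))=F^0_Y(t|pa_0(Y))$. The first inequality in (6) now gives (5). ∎

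### 3.2 Sample size in the inference of causal effects

The lower bound uses the classical device of a Lipschitz bump that the sample misses. It is factorial because the unit $\ell_1$ ball in $\mathbb R^m$ has volume $2^m/m!$.

**Theorem 3.4.** *Let $M_0$ be regular, let $Y$ be a vertex, and let $1\le m\le\alpha_Y-\Delta^2$ and $\delta\le c$. Under $P_0$, a $(\delta,\beta)$-reliable estimator reports a mechanism for $Y$ with probability at most*
$$2\beta+n\,(C\delta)^m/m!\,.$$

*Proof.* At most $\Delta^2$ other vertices lie within distance two of $Y$. So there is an independent set $\mathbf S$ of $m$ non-descendants of $Y$, none of them within distance two of $Y$. Add to $G_0$ all edges from $\mathbf S$ to $Y$. The resulting graph $G$ is acyclic and has no new triangles.

Put $\theta_1=\theta/(1+L_0)$ and $r=24\delta/(\theta_1T)$. For small $c$ we have $r\le1$. If $\mathbf z$ is uniform on $[0,1]^m$, the mean of $P_0(\|\mathbf S-\mathbf z\|_1<r)$ is at most $(2r)^m/m!$. Fix a point $\mathbf z$ at which this bound holds.

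Let $\bar y=E_0[Y|pa_0(Y)]$, which is $L_0$-Lipschitz in the parents. Define $p=p_0R$, with
$$R=1+\theta_1\,(r-\|\mathbf s-\mathbf z\|_1)_+\,(y-\bar y).$$
The function $R\,p^0_{Y|pa_0(Y)}$ is a density in $y$, so $P$ is Markov to $G$. By Lemma 3.1, $M=\langle P,G\rangle\in\Phi$.

At $\mathbf s=\mathbf z$ and $t=\bar y$, the mechanisms of $Y$ in $M$ and $M_0$ differ by
$$\tfrac12\theta_1r\,E_0\big[\,|Y-\bar y|\ \big|\ pa_0(Y)\big]\ge\theta_1rT/8=3\delta .$$
So every answer for $Y$ errs at $M_0$ or at $M$. The densities $p$ and $p_0$ agree outside the ball, so the laws of the two samples are within $n(2r)^m/m!$ in total variation. Adding this to the two error probabilities gives the bound. ∎

To match this bound we must check conditions (a) and (b) from data. Put
$$\kappa(X,Y|\mathbf U)=\sup_{t,\mathbf u,x,x'}|F_Y(t|x,\mathbf u)-F_Y(t|x',\mathbf u)|.$$

**Lemma 3.5.** *Every model in $\Phi$ satisfies $c_0D^4\le\kappa\le D/2$ for all $X,Y,\mathbf U$, where $c_0=T^2/(2112L^3)$.*

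*Proof.* The second inequality is immediate. For the first, assume $D>0$ and fix a value $\mathbf u$ at which $D$ is attained. Note that $D\le L$. The function $g(x)=\|p_{Y|x,\mathbf u}-p_{Y|\mathbf u}\|_1$ is $L$-Lipschitz and has maximum at least $D/2$. So $g\ge D/4$ on an interval of length $D/(4L)$, and
$$\Gamma:=\int p(x|\mathbf u)g(x)\,dx\ge TD^2/(16L).$$
Also $\Gamma=\int p(y|\mathbf u)\|p_{X|y,\mathbf u}-p_{X|\mathbf u}\|_1\,dy$. Split $[0,1]$ into $J$ equal intervals $I_j$. Conditioning on the interval containing $y$, in place of $y$, changes $p_{X|y,\mathbf u}$ by at most $L/J$. Therefore
$$\Gamma\le\frac LJ+\int p(x|\mathbf u)\sum_j\big|P(Y\in I_j|x,\mathbf u)-P(Y\in I_j|\mathbf u)\big|\,dx\le\frac LJ+2J\kappa .$$
Take $J=\lceil32L^2/(TD^2)\rceil\le33L^2/(TD^2)$ and compare the two bounds. ∎

**Lemma 3.6.** *Let $m\ge1$, $0<\tau<1$ and $\beta\le1/2$. Suppose that $n\ge(Cm/\tau)^{m+3}\log(d/\beta)$. Then there is a family $\hat P$ of estimated conditional distribution functions such that $\rho_m(\hat P,P)<\tau$ with probability at least $1-\beta$, at every model in $\Phi$.*

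*Proof.* Split each conditioning coordinate into $J=\lceil2Lm/\tau\rceil$ equal intervals. In each cell, use the empirical distribution function of $Y$. By TV Smoothness the bias is at most $\tau/4$.

Given that a cell holds $N$ observations, the sampling error exceeds $\tau/2$ with probability at most $2e^{-N\tau^2/2}$. This is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). By NZ($T$), each cell has probability at least $(T/J)^m$. Averaging over the binomial $N$ gives the bound $2\exp(-n(T/J)^m\tau^2/4)$. Sum this over the at most $d(1+dJ)^m$ choices of $Y$, conditioning set and cell. ∎

**Certified Edge Estimation Algorithm.** Given $\alpha$ and $\delta$, put
$$\gamma=\min\{\delta,\ c_0\lambda^4,\ \lambda/3\},\qquad\tau_1=\min\{\tfrac12,\ \tfrac14c_0(k\gamma/d)^4\},\qquad\tau_2=\gamma/16 .$$

1. Compute $\hat P_1$ and $\hat P_2$ from Lemma 3.6, with $(m,\tau)=(\Delta+1,\tau_1)$ and $(\alpha+\Delta+1,\tau_2)$.
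2. Search for a regular $M_0$ with $\alpha(G_0)\le\alpha$ such that $\rho_{\Delta+1}(\hat P_1,P_0)<\tau_1$ and $\rho_{\alpha+\Delta+1}(\hat P_2,P_0)<\tau_2$.
3. If one is found, return its pattern and the mechanisms of its settled vertices. Otherwise return the empty graph. Answer "Unknown" for all remaining vertices.

The inequalities in Step 2 are strict. The search can therefore be confined to a countable dense family of regular models for each graph, which makes the output measurable.

**Theorem 3.7.** *Let $\alpha\ge d/(\Delta+1)$, $\delta\le1$ and $\beta\le1/2$. Suppose that*
$$n\ge(C\alpha/\delta)^{\alpha+4\Delta+17}\log(1/\beta).$$
*Then the algorithm is $(\delta,\beta)$-reliable on $\Phi$. At every regular model with independence number at most $\alpha$, it returns the true pattern and a mechanism for every settled vertex, with probability at least $1-\beta$.*

*Proof.* Since $d\le(\Delta+1)\alpha$, the sample is large enough for both uses of Lemma 3.6, each with failure probability $\beta/2$. Assume that both succeed. Any $M_0$ found in Step 2 then satisfies
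$$\rho_{\Delta+1}(P,P_0)<2\tau_1,\qquad\rho_{\alpha+\Delta+1}(P,P_0)<\gamma/8 .\tag{7}$$
We check the conditions of Lemma 3.3 by means of Lemma 3.5. In case (a), $\kappa_0=0$, so $\kappa\le4\tau_1$ and $D\le k\gamma/d$. In case (b), $\kappa_0\ge c_0\lambda^4\ge\gamma$, so $\kappa\ge3\gamma/4$ and $D\ge3\gamma/2$. By Lemma 3.3, the returned pattern has no error, and each returned mechanism is within $\gamma/2+\gamma/8\le\delta$ of the truth.

Now let the true model $M$ be regular, with $\alpha(G)\le\alpha$. It meets the conditions of Step 2, so some $M_0$ is found. The inequalities (7) are symmetric, so Lemma 3.3 also applies with $M$ and $M_0$ exchanged. Each graph thus contains a DAG equivalent to the other, and they have the same pattern. ∎

No knowledge of $\alpha(G)$ is needed, since one can run the algorithm with the largest $\alpha$ that $n$ permits.

**Theorem 3.8.** *Let $M_0$ be any regular model with a settled sink $Y$, and let $\alpha=\alpha(G_0)$. For all $\delta\le c$,*
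$$\log n^*(M_0,\delta)=\alpha\log(\alpha/\delta)+O\big(\alpha+\log(1/\delta)\big).$$
*In particular, $n^*=\alpha!\,e^{O(\alpha)}$ for fixed $\delta$. Now let $M_0$ and $d$ vary with $n$, and fix $\eta>0$.*

*(i) If $\alpha\le(1-\eta)\log n/\log\log n$, some uniformly consistent estimator returns the pattern and all settled mechanisms with $P_0$-probability tending to one.*

*(ii) If $\alpha\ge(1+\eta)\log n/\log\log n$, every uniformly consistent estimator answers "Unknown" for $Y$ with $P_0$-probability tending to one.*

*Proof.* Theorem 3.7 gives the upper bound on $n^*$. For the lower bound take $m=\alpha-1-\Delta^2$. If $m\ge1$, Theorem 3.4 gives $n^*\ge0.3\,m!/(C\delta)^m$, and Stirling's formula applies. If $m<1$, the bound $n^*\ge1$ suffices.

For (i), apply Theorem 3.7 with $\delta=1/\log\log n$ and $\beta=1/\log n$. It requires at most $n^{1-\eta+o(1)}$ observations. For (ii), apply Theorem 3.4 with a fixed $\delta$ such that $C\delta\le1$, and note that $n/m!\to0$. ∎

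### 3.3 Sample size under stronger assumptions

The factorial cost comes from confining (2) to triangles. Call a model **$k$-faithful** if (2) holds for every edge and every $\mathbf U$. Strengths are at most $2$, so all regular models are $k$-faithful when $k\le\lambda/2$.

**Theorem 3.9.** *Let $k\le\lambda/2$, and require reliability only at the $k$-faithful members of $\Phi$. Then $(Cd/\delta)^{4\Delta+17}\log(1/\beta)$ observations suffice for the conclusions of Theorem 3.7, at every regular model.*

*Proof.* In Lemma 3.3, condition (a) now shows that no pair non-adjacent in $G_0$ carries a heavy edge. So $I(Y)$ is empty and $|H(Y)|\le\Delta$. Condition (b) is needed only for $|\mathbf U|\le\Delta$, and (5) holds with $\rho_\Delta$. Run the algorithm with order $\Delta+1$ in both estimates, searching over all regular models. The proof of Theorem 3.7 is otherwise unchanged. ∎

More smoothness does not remove the cost, but it lets us determine the cost of each task separately. Let $\Phi_K$ consist of the models in $\Phi$ for which $\log p$ is $K$-Lipschitz. In the next theorem, reliability refers to $\Phi_K$, and regular models must also have a $K_0$-Lipschitz log density, where $0<K_0<K$. Constants may also depend on $K$, $K_0$ and $\delta$.

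**Theorem 3.10.** *Fix a small $\delta$, and let $\beta=1/10$.*

*(i) The pattern of every regular model can be reliably returned from $e^{Cd}$ observations. If $\lambda$ is small enough and $d$ is large, some regular models require $e^{cd}$.*

*(ii) For every regular model and every settled $Y$, the sample size needed to reliably report the mechanism of $Y$ with probability at least $1/2$ is $\alpha_Y!\,e^{O(d)}$.*

*Proof.* In Lemma 3.1, $\log R$ is $2\theta$-Lipschitz. If we also take $2\theta\le K-K_0$, the alternatives in Theorems 3.2 and 3.4 lie in $\Phi_K$. This proves both lower bounds.

For the upper bounds we first estimate $p$ in $L_1$. The function $g=\sqrt p$ has $\|g\|_2=1$ and $\int\|\nabla g\|_2^2\le K^2d/4$. Its coefficients in the orthonormal cosine basis therefore satisfy
$$\sum_{\omega\in\mathbb N_0^d}\pi^2\|\omega\|_2^2\,g_\omega^2\le K^2d/4 .$$
Let $0<\eta<1$. Dropping the terms with $\|\omega\|_1>Kd/\eta$ changes $g$ by at most $\eta$ in $L_2$. At most $N=(e(1+K/\eta))^d$ terms remain, and the unit ball of their span has an $\eta$-net of size at most $(3/\eta)^N$. Since $\|p-q\|_1\le2\|\sqrt p-\sqrt q\|_2$, the class has an $L_1$ net of radius $8\eta$ consisting of at most $(3/\eta)^N$ densities.

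Given a net of radius $r$ and size $N'$, the minimum distance estimator has $L_1$ error at most
$$3r+\sqrt{8\log(2N'^2/\beta')/n}$$
with probability at least $1-\beta'$ (Yatracos, 1985; Devroye and Lugosi, 2001, Chapters 6–7). Take $\eta=\lambda/800$ and $\beta'=\beta/3$. Then $e^{Cd}$ observations give $\|\hat p-p\|_1<\lambda/16$.

Fix an integer $j\ge0$, and modify the algorithm as follows. Compute $\hat P_2$ with order $j+\Delta$. Search over all regular models, replacing the last condition of Step 2 by
$$\|\hat p-p_0\|_1<\lambda/16\quad\text{and}\quad\rho_{j+\Delta}(\hat P_2,P_0)<\tau_2 .$$
Report mechanisms only for settled $Y$ with $\alpha_Y\le j$. With $j!\,e^{O(d)}$ observations, all three estimates succeed with probability at least $1-\beta$.

On that event, the triangle inequality gives $|\epsilon-\epsilon^0|\le4\|p-p_0\|_1<\lambda/2$ for all arguments. As $D\ge\epsilon$ and $\gamma\le\lambda/3$, condition (b) holds for conditioning sets of every size. The rest of the proof of Theorem 3.7 applies. Take $j=0$ for (i) and $j=\alpha_Y$ for (ii). ∎

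## 4 Discussion

We have shown that nonparametric estimation of causal effects under $k$-Triangle-Faithfulness extends to bounded-degree graphs with independence number up to $(1+o(1))\log n/\log\log n$, and no further. The limit holds even when the data come from a sparse, strongly faithful model, because the estimator must still exclude the other members of the class. For a fixed set of variables, $k$-Faithfulness and $k$-Triangle-Faithfulness both allow uniform consistency. As the set grows, the first costs a polynomial and the second a factorial.

Some questions remain. On the full class $\Phi$, we place the worst-case cost of the pattern alone only between $e^{c\alpha}$ and $\alpha!\,e^{O(\alpha)}$; Theorem 3.10 closes this gap only on $\Phi_K$. For a fixed graph, our bounds determine the exponent of $1/\delta$ up to an additive $O(\Delta^2)$. Finally, the search in our algorithm establishes a sample size, and we make no claim about its running time.
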